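# Rational Backfire: Social Influence under Unobserved Heterogeneity and Normal Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian who is unsure how much others resemble her may lower her action when one of them raises his opinion. We determine when such backfire occurs and how large it is. Agents receive normal signals about their own parameters, hear all opinions, and choose posterior means. In the type model of Williams (2017), with type parameters that have a density and a finite fourth moment, we find the weak limit of the matrix of marginal influences as first the population and then the number of types grow. Net influence between groups with separated opinions vanishes, and half of all influence, by magnitude, is negative. Influence weighted by squared disagreement sums to minus twice the noise variance per listener, whatever the type shares. We also characterize the priors over the population under which nothing ever backfires: the possible signal distributions must be totally ordered by likelihood ratio. This follows from a finite de Finetti theorem for affiliated signals.

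> I gave this phenomenon the name of "the narcissism of minor differences," a name which does not do much to explain it.
>
> Freud, *Civilization and Its Discontents*

## 1 Introduction

The workhorse model of opinion formation describes society by a matrix of nonnegative weights (DeGroot, 1974). The entry for a listener and a speaker says how far she moves when he does. This paper asks what that matrix looks like when people are rational but do not know the composition of the population they live in.

Williams (2017) shows that the answer can be surprising with just two people. An opinion is evidence both about the issue and about whether the speaker is of the listener's type. Under this *dual learning*, distant opinions are discounted, and moving the speaker's opinion up can move the listener's action down. We call such a negative marginal response *backfire*.

With two agents, one cannot tell whether backfire is a curiosity. It might require special priors or unlikely opinions, or it might fade as more voices are heard. We address each possibility. Throughout, signal noise is normal and actions are posterior means.

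First, we characterize the priors that avoid backfire. Influence is nonnegative at every population size and every profile of opinions if and only if the possible distributions of opinion are totally ordered by likelihood ratio. Thus the textbook model, with one unknown state and monotone likelihood ratios, is the only exchangeable model of a large population in which influence is always monotone.

Second, backfire occurs at the opinions that people actually hold. Consider Williams's model, with type parameters that have a density and a finite fourth moment. With two or more types, negative influence per listener stays bounded away from zero in probability as the population grows.

Our main result concerns the same model when the population is large and has many types. Tested against smooth functions of opinion, the influence matrix converges to an explicit differential operator. This has three consequences.

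*Influence is local.* Two groups whose opinions are separated have no net influence on one another, although everyone hears everyone.

*Half of it is negative.* Positive and negative influence per listener both diverge, while their difference stays bounded. Negative influence diverges even within an arbitrarily narrow band of opinion.

*It obeys a sum rule.* Weight each speaker's influence by the squared distance between his signal and the listener's. The total per listener converges to $-2\sigma^2$, where $\sigma^2$ is the noise variance. Under any nonnegative weights this total would be nonnegative.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 presents the results. Section 5 extends them to several issues and to general affiliated signals, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Literature

Our starting point is Williams (2017), of which Williams (2023) is a later version. His Proposition 1 establishes local learning for two agents and two parameter values. His Proposition 3 relates backfire between two agents to an elasticity. His Proposition 5 identifies limiting beliefs in a large population, but not the influence of one agent on another.

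Non-monotone responses to outlying data go back at least to Dawid (1973). Rational polarization is studied by Dixit and Weibull (2007), Andreoni and Mylovanov (2012), Benoît and Dubra (2019), and Danenberg (2026), several of whom stress multidimensional uncertainty. We show that, for backfire in our setting, a departure from one ordered dimension is sufficient as well as necessary. Bounded confidence models (Hegselmann and Krause, 2002) assume that influence is local, whereas we derive locality.

Statistically, dual learning is the empirical Bayes problem of Robbins (1956). The limiting action is given by Tweedie's formula (Efron, 2011), and convergence of estimators to it is well understood (Jiang and Zhang, 2009). One can guess our limit by differentiating that formula. Convergence of actions does not imply convergence of their derivatives, however, and we prove the limit for the exact Bayesian rule. The argument uses Gaussian integration by parts (Stein, 1981), the integration by parts behind the van Trees inequality (Gill and Levit, 1995), and the familiar idea that the scores of a rich mixture model are dense (van der Vaart, 1998, Chapter 25).

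That monotone likelihood ratios produce affiliated signals is classical (Karlin and Rinott, 1980; Milgrom and Weber, 1982), and de Castro (2009) argues that affiliation is restrictive. We need a converse to the classical fact. The closest one is due to Junker and Ellis (1997), who characterize one-dimensional latent variable models for infinite sequences by conditional association and a vanishing-dependence condition. We start from affiliation and obtain the likelihood ratio order, with a bound for finite populations. The bound has the same order as that of Diaconis and Freedman (1980), whose mixtures are unrestricted.

## 3 Influence under Dual Learning

### 3.1 An Unknown Mean and an Unknown Spread

Suppose voters' ideal policies are normally distributed with unknown mean and variance. Voter $i$ sees her own ideal policy with noise of variance $\sigma^2$. Let $\bar s$ and $V$ be the sample mean and variance of the $n$ signals. A natural approximation to her Bayesian action, in the spirit of James and Stein (1961), is

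$$x_i=s_i-\frac{\sigma^2}{V}(s_i-\bar s).$$

With $z_i=(s_i-\bar s)/\sqrt V$, the influence of another voter $j$ is

$$\frac{\partial x_i}{\partial s_j}=\frac{\sigma^2}{nV}(1+2z_iz_j).$$

This is negative when $z_iz_j<-1/2$. A voter on the right who moves further right raises the estimated mean. He also makes the population look more diverse, so a voter on the left trusts her own signal more and moves left.

Multiplying by $(s_i-s_j)^2$, summing over $j$, and averaging over $i$ gives exactly $-2\sigma^2$. The same number will reappear for exact Bayesians in populations that are far from normal.

### 3.2 The Model

There are $T\in\{1,2,\dots,\infty\}$ types. Their shares $\gamma_t$ are strictly positive and sum to one. The shares may be known, or drawn from any known distribution. The type parameters $\theta^t\in\mathbb R$ are drawn independently of each other and of the shares from a distribution $\Pi$ with a density and a finite fourth moment. The *composition* of the population is

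$$\pi=\sum_t\gamma_t\delta_{\theta^t}.$$

For finite $T$ this is Williams's model. The case $T=\infty$ includes the Dirichlet process of Ferguson (1973).

Given $\pi$, the parameters $\theta_1,\dots,\theta_n$ of the $n$ agents are independent draws from $\pi$. Agent $i$ observes $s_i=\theta_i+\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent standard normal variables. We write $g$ for the density of a signal given $\pi$. Probabilities refer to this whole process, including the draw of $\pi$.

An agent's opinion $E[\theta_i\mid s_i]$ is strictly increasing in her signal, so we measure opinions on the signal scale. Everyone hears $\mathbf s=(s_1,\dots,s_n)$, and agent $i$ chooses $x_i=E[\theta_i\mid\mathbf s]$. The *influence* of $j$ on $i$ is

$$W_{ij}=\frac{\partial x_i}{\partial s_j}=\frac{\operatorname{Cov}(\theta_i,\theta_j\mid\mathbf s)}{\sigma^2}=\mathbf 1\{i=j\}+\sigma^2\frac{\partial^2\log f_n}{\partial s_i\,\partial s_j},\tag{1}$$

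where $f_n$ is the density of $\mathbf s$. These equalities follow by differentiating Bayes' rule (Hatsell and Nolte, 1971). In particular, $W$ is symmetric and has a nonnegative diagonal. Writing $W_{ij}^-=\max(-W_{ij},0)$, *backfire per listener* is

$$B_n=\frac1n\sum_{i,j}W_{ij}^-.$$

Finally, an agent who knew $\pi$ and saw the signal $s$ would choose

$$x_\pi(s)=s+\sigma^2\frac{g'(s)}{g(s)}.\tag{2}$$

## 4 The Sign of Social Influence

We begin with the priors under which there is no backfire, and then let the population become increasingly diverse.

### 4.1 Arbitrary Priors

In this subsection only, $\pi$ may be drawn from any prior over distributions on $\mathbb R$. By de Finetti's theorem, this covers every infinite exchangeable population. Call two compositions *ordered* if $x_\pi\le x_{\tilde\pi}$ everywhere or $x_\pi\ge x_{\tilde\pi}$ everywhere. By (2), this means that the ratio of their signal densities is monotone.

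**Theorem 1 (Monotone Influence).** *For any prior over $\pi$, the following are equivalent.*

*(a) $W_{ij}(\mathbf s)\ge0$ for every $n$, all $i,j$, and every profile $\mathbf s$.*

*(b) Two independent draws of $\pi$ from the prior are almost surely ordered.*

Heterogeneity alone therefore does not cause backfire. If parameters are normal with an unknown mean and a known variance, then (b) holds. It also holds whenever there are only two possible parameter values, as in Williams's restaurant example. Backfire arises exactly when learning the composition could be good news for one agent and bad news for another.

### 4.2 Finitely Many Types

Theorem 1 leaves open whether backfire is confined to unlikely profiles. Return to the model of Section 3.2. Let $q_t(s)$ be the probability that an agent with signal $s$ is of type $t$, given the shares and type parameters.

**Proposition 2 (Persistent Backfire).** *Let $2\le T<\infty$ and put $\beta=2\sigma^2\max_t\int (q_t')^2g$. Then $\beta>0$ almost surely, and for every $\eta>0$,*

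$$\Pr(B_n\ge\beta-\eta)\to1\qquad\text{as }n\to\infty.$$

The bound measures how sensitive an agent's social identity is to her opinion. With $T=1$, by contrast, (1) shows that all influence is positive.

### 4.3 Many Types

Suppose each opinion $s_j$ is displaced by a small multiple of $v(s_j)$, and we average the responses using listener weights $u(s_i)$. The marginal effect is

$$M_n(u,v)=\frac1n\sum_{i,j}u(s_i)\,W_{ij}\,v(s_j).$$

Call $v$ a *test function* if it is continuously differentiable and $|v|+|v'|$ grows at most quadratically.

**Theorem 3 (The Law of Influence).** *For any test functions $u,v$ there are numbers $e_T$, depending otherwise only on $\Pi$ and $\sigma$, with $e_T\to0$ as $T\to\infty$ and $e_\infty=0$, such that for every distribution of shares*

$$\limsup_{n\to\infty}E\left|M_n(u,v)-\int\big(uv+\sigma^2u'v'\big)g\right|\le e_T.\tag{3}$$

In this weak sense, the influence matrix acts as the operator

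$$v\longmapsto v-\sigma^2\frac{(gv')'}{g}.$$

Averaging over nearby opinions would produce the same differential term with a plus sign, and would smooth a displacement. Rational learning sharpens it.

We say that a limit holds *in a large diverse population* if it holds in probability in each of two regimes: as $n\to\infty$ with $T=\infty$, and as $n\to\infty$ followed by $T\to\infty$, for any sequence of distributions of shares.

**Corollary 4.** *In a large diverse population:*

*(a) (Locality.) If the test functions $u,v$ have disjoint supports, then $M_n(u,v)\to0$.*

*(b) (Sum rule.)*
$$\frac1n\sum_{i,j}W_{ij}(s_i-s_j)^2\to-2\sigma^2.$$

*(c) (Minor differences.) For every nonempty open interval $J$,*
$$\frac1n\sum_{i,j:\ s_i,s_j\in J}W_{ij}^-\to\infty.$$

*(d) (Half of influence is negative.)*
$$\frac{\sum_{i\ne j}W_{ij}^-}{\sum_{i\ne j}|W_{ij}|}\to\frac12.$$

#### 4.3.1 Politics Example

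Suppose a campaign nudges the opinions of right-wing voters, and listeners take the new opinions at face value. By (a), it has no net first-order effect on left-wing voters. The two groups behave as separate echo chambers, although neither avoids the other. Within a faction, by (c), individual influences are large in total and work against one another.

Now suppose every opinion is pushed away from zero in proportion to its size, so that $v(s)=s$. Under symmetric averaging weights, $M_n(v,v)$ could not exceed $n^{-1}\sum_is_i^2$. By (3), it exceeds this amount by $\sigma^2$ in the limit. Along the direction of the push, actions move further than opinions do.

## 5 Extensions

### 5.1 Several Issues

Let type parameters lie in $\mathbb R^L$, again with a density and a finite fourth moment, and let the noise be $N(0,\sigma^2I)$. Fix an issue $a$. Define $M_n^a$ as before, using $W_{ij}^a=\partial x_i^a/\partial s_j^a$. Test functions may now depend on opinions about all issues.

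**Proposition 5 (Several Issues).** *Theorem 3 holds for $M_n^a(u,v)$, with limit $\int(uv+\sigma^2\,\partial_au\,\partial_av)\,g$.*

Thus, in a large diverse population, groups separated on any one issue have no net influence on each other on issue $a$, even if they agree about $a$. In Williams's two-agent setting, influence vanishes only as auxiliary disagreement becomes large.

### 5.2 Affiliated Signals

Theorem 1 rests on a result that does not need normal noise. A function $f\ge0$ is *affiliated* if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. Symmetric affiliated signals are the standard assumption of auction theory. Write $d(P,Q)=\sup_A|P(A)-Q(A)|$.

**Theorem 6 (Independence Given the Median).**

*(a) Let $s_1,\dots,s_{m+n}$ have a strictly positive, symmetric, affiliated density on $\mathbb R^{m+n}$, with $n$ odd. Let $Y$ be the median of the last $n$ signals, and let $G_y$ be the law of $s_1$ given $Y=y$. Then $G_y$ increases with $y$ in the likelihood ratio order, and*

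$$E\,d\Big(\operatorname{Law}(s_1,\dots,s_m\mid Y),\;G_Y^{\otimes m}\Big)\le\frac{5m(m-1)}{2(n+2)}.$$

*(b) There are such densities on $\mathbb R^N$, one for each $N$, with the following property. If $m\le N$ and $m/\sqrt N\to\infty$, then for large $N$ the law of $m$ signals is at distance at least $1/10$ from every mixture of i.i.d. laws drawn from a family totally ordered by likelihood ratio.*

So the median serves as a one-dimensional state for any $o(\sqrt n)$ agents. Part (b) shows that no other choice of state improves this square-root range in general.

## 6 Conclusion

With normal signals, influence is always monotone only when uncertainty about the population has one ordered dimension. In a large population with many types, net influence is local and half of gross influence is negative. A finding of negative marginal influence is therefore not in itself evidence of irrationality.

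Theorem 3 gives no rate of convergence, and it describes influence between groups rather than between particular pairs. Finding the width of an agent's echo chamber at a given population size remains open.

## A Mathematical Appendix: Large Populations

Rescale so that $\sigma=1$, and let $\phi$ be the standard normal density. Let $\xi=(\gamma,\theta^1,\theta^2,\dots)$ collect the shares and type parameters.

Let $\mathcal H$ be the Hilbert space of functions $h(\xi,s)$ with $\|h\|^2=E\,h(\xi,s_1)^2<\infty$ and $\int hg\,ds=0$ almost surely. Put

$$\langle h,k\rangle_\xi=\int hkg\,ds,\qquad |h|_\xi^2=\langle h,h\rangle_\xi,\qquad Z^h=\frac1{\sqrt n}\sum_{i=1}^nh(\xi,s_i).$$

Then $E(Z^h)^2=\|h\|^2$. The score for the parameter of type $t$ is

$$\ell_t=\frac{\partial\log g}{\partial\theta^t}=-\frac{\gamma_t\phi'(s-\theta^t)}{g(s)}=q_t(s)(s-\theta^t).$$

Since $q_t\le1$ and $q_tg=\gamma_t\phi(\cdot-\theta^t)$, we have $\int\ell_t^2g\le1$ and $\int\ell_t^4g\le3$. Let $\mathcal T\subset\mathcal H$ be the closed span of the functions $b(\xi)\ell_t$ with $b$ bounded and measurable.

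Define the symmetric bilinear form

$$\Delta_n(h,k)=\operatorname{Cov}(Z^h,Z^k\mid\mathbf s)-E[\langle h,k\rangle_\xi\mid\mathbf s].$$

By the Cauchy–Schwarz inequality,

$$E|\Delta_n(h,k)|\le2\|h\|\,\|k\|.\tag{4}$$

Below, $o(1)$ denotes a term that tends to zero in $L^1$ as $n\to\infty$.

**Lemma 7.** *If $h\in\mathcal T$ and $k\in\mathcal H$, then $\Delta_n(h,k)=o(1)$.*

*Proof.* Products $c(\xi)r(s)$ of bounded functions span a dense subspace of $L^2$. Hence the functions $c\bar r$, where $\bar r=r-\int rg$, span a dense subspace of $\mathcal H$. By (4), we may take $h=b\ell_t$ and $k=c\bar r$ with $|b|,|c|,|r|\le1$.

It suffices to show that

$$E[Z^h\mid\mathbf s]=o(1),\qquad E[Z^hZ^k-\langle h,k\rangle_\xi\mid\mathbf s]=o(1).\tag{5}$$

Indeed, $Z^h$ is bounded in $L^4$, so the first convergence then holds in $L^2$. The product of conditional means in the covariance is therefore $o(1)$.

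Both expressions in (5) have the form $E[\tilde b\,(Z^{\ell_t}K-\mu)\mid\mathbf s]$, where

$$(\tilde b,K,\mu)=(b,1,0)\quad\text{or}\quad(\tilde b,K,\mu)=\big(bc,\;Z^{\bar r},\;\langle\ell_t,\bar r\rangle_\xi\big).$$

Condition also on all coordinates of $\xi$ other than $y=\theta^t$. By Jensen's inequality, this can only increase the $L^1$ norm. Write $F_y(\mathbf s)=\prod_ig(s_i)$, and let $\rho$ be the density of $y$. Given the other coordinates, the $L^1$ norm equals $\Lambda_n(\tilde b\rho)$, where

$$\Lambda_n(\omega)=\int_{\mathbb R^n}\left|\int_{\mathbb R}\omega(y)\,(Z^{\ell_t}K-\mu)\,F_y(\mathbf s)\,dy\right|d\mathbf s.$$

Under $F_y$, both $Z^{\ell_t}$ and $K$ have second moment at most one, and $|\mu|\le1$. So the seminorm $\Lambda_n$ satisfies $\Lambda_n(\omega)\le2\int|\omega|$.

We have $\partial_yF_y=\sqrt n\,Z^{\ell_t}F_y$ and, in both cases, $\partial_yK=-\sqrt n\,\mu$. Therefore

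$$(Z^{\ell_t}K-\mu)F_y=n^{-1/2}\,\partial_y(KF_y).$$

If $\omega$ is smooth and compactly supported, integration by parts gives $\Lambda_n(\omega)\le n^{-1/2}\int|\omega'|$. Such functions are dense in $L^1(\mathbb R)$, so $\Lambda_n(\omega)\to0$ for every integrable $\omega$. Since $\Lambda_n(\tilde b\rho)\le2$, bounded convergence over the other coordinates proves (5). ∎

For a test function $v$, put $\psi_v=(gv)'/g$.

**Lemma 8.** *For test functions $u,v$, we have $\psi_v\in\mathcal H$, $|\psi_v|_\xi^2\le\int(v^2+v'^2)g$, and*

$$M_n(u,v)=\int(uv+u'v')g+\Delta_n(\psi_u,\psi_v)+o(1).\tag{6}$$

*Proof.* For one agent with signal $s=\theta+\varepsilon$, let $A_v=v'(s)-\varepsilon v(s)$. It is square integrable because $\Pi$ has a finite fourth moment. Gaussian integration by parts, given $\theta$, yields $E[A_v\mid\theta]=0$ and

$$E[\varepsilon^2uv\mid\theta]=E[uv+\varepsilon(uv)'\mid\theta].$$

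Expanding the product $A_uA_v$, we obtain $E[A_uA_v\mid\xi]=\int(uv+u'v')g$.

By (2), $E[A_v\mid\xi,s]=\psi_v$. Write $\nu_\xi(s)=\operatorname{Var}(\theta\mid\xi,s)$. The law of total covariance gives

$$\int(uv+u'v')g=\langle\psi_u,\psi_v\rangle_\xi+\int uv\,\nu_\xi\,g.\tag{7}$$

This proves the first two claims.

By (1), $nM_n(u,v)$ is the covariance of $\sum_iu(s_i)\theta_i$ and $\sum_iv(s_i)\theta_i$ given $\mathbf s$. Given $(\xi,\mathbf s)$, the $\theta_i$ are independent. The conditional mean of $\sum_iv(s_i)\theta_i$ is then $\sqrt n\,Z^{\psi_v}$ plus a function of $\mathbf s$ alone. Hence

$$M_n(u,v)=E\Big[\frac1n\sum_i(uv\nu_\xi)(s_i)\;\Big|\;\mathbf s\Big]+\operatorname{Cov}(Z^{\psi_u},Z^{\psi_v}\mid\mathbf s).$$

By the law of large numbers given $\xi$, the average inside the expectation is $\int uv\nu_\xi g+o(1)$. Substituting (7),

$$M_n(u,v)=E\Big[\int(uv+u'v')g\;\Big|\;\mathbf s\Big]+\Delta_n(\psi_u,\psi_v)+o(1).$$

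The infinite sequence of signals determines $g$ almost surely. The martingale convergence theorem therefore removes the conditional expectation at a cost of $o(1)$. ∎

**Lemma 9.** *For a test function $v$, let $d_T(v)$ be the supremum, over distributions of shares, of the distance in $\mathcal H$ from $\psi_v$ to $\mathcal T$. Then $d_T(v)\to0$ as $T\to\infty$, and $d_\infty(v)=0$.*

*Proof.* The map $v\mapsto\psi_v$ is linear, and $\|\psi_v\|^2\le E[v(s_1)^2+v'(s_1)^2]$. The law of $s_1$ depends neither on $T$ nor on the shares. Multiplying by a smooth cutoff, we may therefore assume that $v$ has compact support.

Fix $R>0$ and let $\Omega_R=\{\pi([-R,R])\ge1/2\}$. Since $E\pi=\Pi$, Markov's inequality gives

$$\Pr(\Omega_R^c)\le2\Pi([-R,R]^c).$$

On $\Omega_R$ we have $g\ge w$, where $w(s)=\tfrac12\phi(|s|+R)$.

Let $\mathcal K$ be the closed subspace of $L^2(ds/w)$ consisting of functions with Lebesgue integral zero. It contains $\phi'(\cdot-y)$ for every $y$. Take an infinite i.i.d. sequence $\theta^1,\theta^2,\dots$ from $\Pi$. Almost surely it is dense in the support of $\Pi$. We claim that the functions $\phi'(\cdot-\theta^t)$ then span a dense subspace of $\mathcal K$.

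To see this, take a continuous linear functional that vanishes on all of them. It has the form $k\mapsto\int rk$ with $r\in L^2(w\,ds)$. By Cauchy–Schwarz, $\int|r|e^{c|s|}\phi<\infty$ for every $c$, so the convolution $r*\phi$ is entire. Its derivative vanishes at every $\theta^t$, and hence on the support of $\Pi$. That support has positive Lebesgue measure, so $r*\phi$ is constant. By uniqueness of Laplace transforms, $r$ is constant. The functional therefore vanishes on $\mathcal K$, which proves the claim.

As $g$ ranges over all mixtures of translates of $\phi$, the functions $g,g',g''$ are uniformly bounded. By the Arzelà–Ascoli theorem, the functions $(gv)'$ form a relatively compact subset of $\mathcal K$. It follows that

$$\eta_j=\sup_g\operatorname{dist}_{\mathcal K}\Big((gv)',\;\operatorname{span}\{\phi'(\cdot-\theta^t):t\le j\}\Big)$$

decreases to zero almost surely. The $\eta_j$ are bounded by a constant and do not involve the shares.

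For finite $j\le T$, let $h(\xi,\cdot)$ be the projection of $\psi_v$ in $L^2(g\,ds)$ onto the span of $\ell_1,\dots,\ell_j$. Its coefficients are measurable in $\xi$, and $\|h\|\le\|\psi_v\|$. Restricting to events on which the coefficients are bounded, and passing to the limit, shows that $h\in\mathcal T$.

On $\Omega_R$, we have $|\psi_v-h|_\xi\le\eta_j$, because the shares are positive and $1/g\le1/w$. Elsewhere, $|\psi_v-h|_\xi^2\le\sup(v^2+v'^2)$. Thus, for every $T\ge j$ including $T=\infty$,

$$d_T(v)^2\le E\eta_j^2+2\Pi([-R,R]^c)\sup(v^2+v'^2).$$

Let $j\to\infty$ and then $R\to\infty$. ∎

**Proof of Theorem 3.** For $h\in\mathcal T$, Lemma 7 gives $\Delta_n(\psi_u,\psi_v)=\Delta_n(\psi_u,\psi_v-h)+o(1)$. By (4) and (6), inequality (3) holds with

$$e_T=2\big(E[u(s_1)^2+u'(s_1)^2]\big)^{1/2}d_T(v).$$

Apply Lemma 9. ∎

**Proof of Corollary 4.** (a) The integral in (3) is zero.

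(b) Since $W$ is symmetric,

$$\frac1n\sum_{i,j}W_{ij}\big(v(s_i)-v(s_j)\big)^2=2M_n(v^2,1)-2M_n(v,v).\tag{8}$$

For $v(s)=s$, Theorem 3 gives the limit $2\int s^2g-2\int(s^2+1)g=-2$.

(c) Take a nonzero smooth $\chi$ with compact support in $J$ and $0\le\chi\le1$. Put $v_k(s)=\chi(s)\cos ks$. Then

$$\begin{aligned}M_n(v_k,v_k)-M_n(\chi,\chi)&=-\frac1n\sum_{i,j}W_{ij}\chi(s_i)\chi(s_j)(1-\cos ks_i\cos ks_j)\\&\le\frac2n\sum_{s_i,s_j\in J}W_{ij}^-.\end{aligned}$$

On $\Omega_R$, the limit that Theorem 3 gives for the left side is at least $\int(v_k')^2w-\sup(\chi^2+\chi'^2)$. This is deterministic and tends to infinity with $k$. The probability of $\Omega_R$ tends to one with $R$, uniformly in $T$ and the shares. This proves (c).

(d) We have

$$\frac1n\sum_{i\ne j}|W_{ij}|=2B_n+M_n(1,1)-\frac1n\sum_iW_{ii}.$$

By (1), $W$ is the conditional covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. So $M_n(1,1)$ and $n^{-1}\sum_iW_{ii}$ are nonnegative, with expectations at most one. By (c), $B_n\to\infty$, and the ratio tends to $1/2$. ∎

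**Proof of Proposition 2.** The type parameters are almost surely distinct. For the lowest type, $q_t$ goes from one to zero along the real line, so $\beta>0$.

The constant function $1$ has $\psi_1=-\sum_t\ell_t\in\mathcal T$. Lemmas 7 and 8 therefore give $M_n(u,1)=\int ug+o(1)$ for every test function $u$.

Fix a test function $v$ with values in $[0,1]$, and put $D(v)=\min_t|\psi_v+\ell_t|_\xi^2$. This does not depend on the labels of the types, so it is determined by $\pi$, and hence by $g$. Let $t(\xi)$ be the first minimizer. Then $h=-\ell_{t(\xi)}$ belongs to $\mathcal T$. By Lemma 7, nonnegativity of variances, and martingale convergence,

$$\Delta_n(\psi_v,\psi_v)=\Delta_n(\psi_v-h,\psi_v-h)+o(1)\ge-D(v)+o(1).$$

The left side of (8) is at least $-B_n$. Using (6) on the right side, we obtain

$$B_n\ge2\Big(\int v'^2g-D(v)\Big)+o(1).\tag{9}$$

Let $\mathcal V$ be the countable family of functions $q_t$ computed from positive rational shares and rational type parameters. They take values in $[0,1]$ and have bounded derivatives. For the realized $\xi$ and any $t$, some sequence $v_j\in\mathcal V$ has $v_j\to q_t$ and $v_j'\to q_t'$, pointwise and boundedly. Since $g'/g\in L^2(g\,ds)$, it follows that

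$$\psi_{v_j}\to\frac{(gq_t)'}{g}=-\ell_t\quad\text{in }L^2(g\,ds).$$

Hence the supremum over $\mathcal V$ of $2(\int v'^2g-D(v))$ is at least $\beta$. With probability as close to one as we wish, the maximum over a fixed finite subfamily exceeds $\beta-\eta/2$. Apply (9) to each member of that subfamily. ∎

**Proof of Proposition 5.** Let $\mathcal T$ be generated by the scores of all coordinates of all the $\theta^t$. Each coordinate has a density given the others, so Lemma 7 is unchanged.

Lemma 8 holds with $A_v=\partial_av-\varepsilon^av$, $\psi_v=\partial_a(gv)/g$, and $\nu_\xi=\operatorname{Var}(\theta^a\mid\xi,s)$.

In Lemma 9, replace $[-R,R]$ by a ball and take $w(s)=\tfrac12(2\pi)^{-L/2}e^{-(|s|+R)^2/2}$. The gradient of $r*\phi$ is analytic and vanishes on a set of positive Lebesgue measure, so it again vanishes identically. The remaining steps are the same. ∎

## B Mathematical Appendix: Affiliation

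We use the following standard facts. Affiliation is preserved by taking products, fixing coordinates, and integrating or summing out coordinates (Karlin and Rinott, 1980, Section 3). A smooth positive function is affiliated if and only if all cross partial derivatives of its logarithm are nonnegative (Milgrom and Weber, 1982, Theorem 1). Null sets on which a marginal density is infinite are discarded.

**Lemma 10.** *Let $P,Q$ have positive densities on $\mathbb R$ whose ratio is monotone. Fix $y$, and put $p=P(-\infty,y]$ and $q=Q(-\infty,y]$. For every $a\in(0,1)$,*

$$d(P,Q)\le\frac{|p-a|+|q-a|}{\min(a,1-a)}.$$

*Proof.* Assume $dQ/dP$ is nondecreasing. The densities cross once, so $d(P,Q)=P(-\infty,z]-Q(-\infty,z]$ for some $z$.

If $z\ge y$, then $Q(-\infty,z]/P(-\infty,z]\ge q/p$, and so $d(P,Q)\le1-q/p$. If $z<y$, the same argument for upper tails gives $d(P,Q)\le1-(1-p)/(1-q)$.

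Both bounds increase when $p$ is replaced by $\bar p=\max(p,a)$ and $q$ by $\underline q=\min(q,a)$. They are then at most $(\bar p-\underline q)/a$ and $(\bar p-\underline q)/(1-a)$, respectively. Finally, $\bar p-\underline q\le|p-a|+|q-a|$. ∎

**Proof of Theorem 6.** (a) Let $f$ be the density. The joint density of the first $m$ signals and the sorted values of the other $n$ is $n!f$ times the indicator that the last $n$ coordinates are sorted. This indicator is affiliated. Integrating out, $(s_1,\dots,s_m,Y)$ has an affiliated density, as observed by Milgrom and Weber (1982). In particular, $G_y$ increases in the likelihood ratio order.

*Step 1: a rank identity.* Take $m=2$, and define

$$a=\Pr(s_1\le Y\mid Y),\qquad c=\operatorname{Cov}\big(\mathbf 1\{s_1\le Y\},\mathbf 1\{s_2\le Y\}\mid Y\big).$$

All rankings of the $n+2$ signals are equally likely. Hence $\Pr(s_1\le Y)=\tfrac12$ and

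$$\Pr(s_1\le Y,\ s_2\le Y)=\frac12\cdot\frac{n+3}{2(n+2)}.$$

These two probabilities are $Ea$ and $E[c+a^2]$. It follows that

$$E\Big[c+\big(a-\tfrac12\big)^2\Big]=\frac1{4(n+2)}.\tag{10}$$

*Step 2: one covariance controls all dependence.* Condition on $Y=y$, and put $b=\min(a,1-a)$. Let $P_x$ be the law of $s_2$ given also $s_1=x$, and put $p(x)=P_x(-\infty,y]$. The laws $P_x$ increase in the likelihood ratio order, so $p$ is nonincreasing. By symmetry, $Ep(s_1)=a$.

Choose $p^*$ such that $p\ge p^*$ to the left of $y$ and $p\le p^*$ to its right. Then

$$c=E\big[(\mathbf 1\{s_1\le y\}-a)(p(s_1)-p^*)\big]\ge b\,E|p(s_1)-p^*|\ge\frac b2\,E|p(s_1)-a|.$$

Let $D$ be the distance between the conditional law of $(s_1,s_2)$ and $G_y^{\otimes2}$. Let $\tilde s_1$ be an independent copy of $s_1$. By convexity and Lemma 10,

$$D=E\,d(P_{s_1},G_y)\le E\,d(P_{s_1},P_{\tilde s_1})\le\frac2b\,E|p(s_1)-a|\le\frac{4c}{b^2}.$$

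Also $D\le1$ and $b+|a-\tfrac12|=\tfrac12$. Therefore $\tfrac12\sqrt D\le2\sqrt c+|a-\tfrac12|$. By Cauchy–Schwarz, $D\le20[c+(a-\tfrac12)^2]$. Averaging over $Y$ and using (10) gives $ED\le5/(n+2)$, which is the case $m=2$.

*Step 3: more agents.* For $0\le j<i\le m$, let $Q_{i,j}$ be the law of $s_i$ given $(Y,s_1,\dots,s_j)$. Thus $Q_{i,0}=G_Y$. Replace the signals one at a time by independent draws from $G_Y$. The triangle inequality bounds the expected distance in (a) by

$$\sum_{i\le m}E\,d(Q_{i,i-1},Q_{i,0})\le\sum_{1\le j<i\le m}E\,d(Q_{i,j},Q_{i,j-1}).$$

Given $s_1,\dots,s_{j-1}$, the signals $s_j$, $s_i$ and the last $n$ signals have a positive, symmetric, affiliated density. By the case $m=2$, each term on the right is at most $5/(n+2)$. There are $m(m-1)/2$ terms.

(b) Put $\lambda=N^{-1/2}$ and $\alpha(j)=\mathbf 1\{j=0\}+(1+\lambda)^{-N}\lambda^j$. Give a vector in $\{-1,0,1\}^N$ probability proportional to $\alpha(j_-)\alpha(j_+)$, where $j_\pm$ counts its entries equal to $\pm1$. The sequence $\alpha$ is log-convex, so each factor is affiliated.

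Expanding the product shows that this law is a mixture of four i.i.d. laws. Their probabilities on $(-1,0,1)$ are proportional to

$$(0,1,0),\qquad(\lambda,1,0),\qquad(0,1,\lambda),\qquad(\lambda,1,\lambda).$$

Their weights are proportional to $1$, $1$, $1$, and $(1+2\lambda)^N/(1+\lambda)^{2N}$, and the last tends to $e^{-1}$.

Add independent normal noise with standard deviation $1/N$ to each entry. The normal kernel is affiliated, so the result has a positive, symmetric, affiliated density. With probability tending to one, no entry moves by $1/2$ or more.

Let $r=m\lambda/2$, which tends to infinity. Consider two events for the first $m$ signals. In $E_0$, all of them lie in $[-\tfrac12,\tfrac12]$. In $E_1$, at least $r$ lie on each side of this interval. The first and fourth components show that each event has probability at least $1/(3e+1)$, up to a vanishing error, and $1/(3e+1)>1/10$.

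Now take any family totally ordered by likelihood ratio. Suppose some member gives probability at least $\sqrt r/m$ to each side of the interval. Every other member is stochastically larger or smaller, so it gives at least this probability to one side. Any mixture then gives $E_0$ probability at most $e^{-\sqrt r}$. If there is no such member, Markov's inequality shows that any mixture gives $E_1$ probability at most $1/\sqrt r$. In either case the distance exceeds $1/10$ for large $N$. ∎

**Proof of Theorem 1.** Assume (b). Given $(\pi,\mathbf s)$, the agents' parameters are independent. So for $i\ne j$,

$$\sigma^2W_{ij}=\tfrac12E\Big[\big(x_\pi(s_i)-x_{\tilde\pi}(s_i)\big)\big(x_\pi(s_j)-x_{\tilde\pi}(s_j)\big)\Big],$$

where $\pi$ and $\tilde\pi$ are independent draws from the posterior. At every profile, the posterior is absolutely continuous with respect to the prior. The two draws are therefore almost surely ordered, and $W_{ij}\ge0$.

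Assume (a). By (1), every $f_n$ is affiliated. It is also positive and symmetric. Apply Theorem 6(a) with $m=2$ and $n$ odd. For an interval $A$, write $g(A)=\int_Ag$. Then

$$G_Y(A)=E[g(A)\mid Y],\qquad\Pr(s_1\in A,\ s_2\in A\mid Y)=E[g(A)^2\mid Y].$$

Consequently,

$$E\big(g(A)-G_Y(A)\big)^2\le\frac5{n+2}.$$

Take an independent copy of the population, with density $\tilde g$ and median $\tilde Y$. Along a subsequence of $n$, almost surely, $G_Y(A)\to g(A)$ and $G_{\tilde Y}(A)\to\tilde g(A)$ for all intervals with rational endpoints.

For each $n$, the laws $G_Y$ and $G_{\tilde Y}$ are ordered by likelihood ratio. One direction occurs infinitely often along the subsequence, say with $G_{\tilde Y}$ the larger. Passing to the limit gives

$$g(B)\,\tilde g(A)\le g(A)\,\tilde g(B)$$

whenever the rational interval $A$ lies to the left of the rational interval $B$. Both densities are positive and continuous, so $\tilde g/g$ is nondecreasing. By (2), $x_\pi\le x_{\tilde\pi}$ everywhere. ∎
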